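# How Far Ahead Does TD-JEPA See? A Square-Root Law for Latent-Predictive TD Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal-difference (TD) latent prediction promises representations of long-term dynamics from one-step data. In TD-JEPA, two encoders learn by predicting each other's successor features with discount $\gamma$, so the predictors look $H=1/(1-\gamma)$ steps ahead. We ask whether the encoders do too, and show that on deterministic periodic dynamics their horizon is only of order $\sqrt H$. Every set of oscillations with frequencies below $\arccos\gamma$ is a stable solution, and this threshold is sharp. We then solve an idealized slow-target version of the algorithm from random initialization on a large ring, in any latent dimension $d$. In expectation, all but a fraction $1/d+O(\sqrt{1-\gamma})$ of the features converge to exactly the frequency $\arccos\gamma$. The square root is specific to two encoders. With one, the learned frequencies are the eigenangles of a random orthogonal matrix, whatever the discount. With three, every feature reaches a horizon of at least $H/2$. Finally, moving one term of the TD target back by a single step restores the full horizon.

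## 1 Introduction

A representation of limited size must choose which aspects of the dynamics to keep. Latent-predictive methods make this choice by training an encoder to predict its own outputs (Grill et al., 2020; Schwarzer et al., 2021). TD-JEPA (Bagatella et al., 2025) aims the choice at long-term behavior. A state encoder $\phi$ and a task encoder $\psi$ each predict the discounted sum of the other's future values, using one-step TD targets. The intended result is a low-rank factorization of the successor measures of a family of policies.

The guarantees of Bagatella et al. assume symmetric transition matrices, and other analyses of which features are selected assume real spectra (Tang et al., 2023; Le Lan et al., 2023; Voelcker et al., 2024). This excludes oscillations, such as a gait or an orbit. A deterministic oscillation is perfectly predictable at every frequency, so fast and slow ones all attain zero loss. Their contributions to the successor measure nevertheless differ by a factor of order $H^2$. Only the learning dynamics can choose among them, which raises a question: *which time scales does the discount make the encoders prefer?*

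The answer depends on the number $K$ of encoders that predict one another. We measure the horizon of a feature by the factor by which the successor measure amplifies it. Table 1 gives the outcome for a policy that walks around a large ring.

| Method | Stable frequencies | Horizon at the band edge | Value at $\gamma=0.99$ |
|---|---|---|---|
| TD, one encoder | all | $1/(1+\gamma)$ | 0.5 |
| TD, two encoders (TD-JEPA) | below $\arccos\gamma$ | $1/\sqrt{1-\gamma^2}$ | 7.1 |
| TD, three encoders | below about $\sqrt3/H$ | at least $H/2$ | 50.7 |
| Monte Carlo, two encoders | tending to $0$ | $H$ | 100 |

*Table 1: Stable solutions on a large ring.*

We show that **1)** TD latent prediction has a sharp band of frequencies in which every solution is stable, also with several policies; **2)** from random initialization, the slow-target dynamics reduce to $d$ scalar equations driven by one random orthogonal matrix, and for large $d$ and $H$ they send almost every feature of TD-JEPA to the worst frequency of the band; **3)** the square root disappears with a third encoder when there is one policy, or with a small change to the target. To our knowledge, these are the first results on which features TD-JEPA selects without symmetry.

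## 2 Preliminaries

We consider $S$ states, a discount $\gamma\in(0,1)$, and finitely many fixed policies $z$, each sampled with positive probability. Policy $z$ has transition matrix $P_z$ and successor measure $M_z=L_z^{-1}P_z$, where $L_z=I-\gamma P_z$. States are sampled from a distribution $\rho$ with full support. Norms, gradients and adjoints $(\cdot)^*$ are those of $L^2(\rho)$. When $\rho$ is uniform, we rescale them to be Euclidean.

**TD-JEPA.** We use the tabular model of Bagatella et al. (2025, Sec. 4), with encoders of equal width. Thus $\phi,\psi\in\mathbb R^{S\times d}$ have orthonormal columns, and the predictors $T_z$ are $d\times d$ matrices. The encoder $\phi$ is trained on

$$\mathcal L(\phi,T,\psi)=\tfrac12\,\mathbb E_z\big\|\phi T_z-\mathrm{sg}[P_z\psi+\gamma P_z\phi T_z]\big\|^2,\tag{1}$$

where sg stops gradients. The encoder $\psi$ is trained on the same loss with the roles exchanged. The Monte Carlo variant, MC-JEPA, replaces $(P_z,\gamma)$ by $(M_z,0)$. Both methods aim to reduce $\mathcal L_{\rm SM}=\frac12\mathbb E_z\|\phi T_z\psi^*-M_z\|_F^2$.

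**The ring and the horizon of a feature.** The ring has states $\mathbb Z/S\mathbb Z$, uniform $\rho$, and $(Pf)(s)=f(s+1)$. Every irreducible deterministic chain is a ring. Its eigenfunctions are the waves $e^{i\omega s}$, with frequencies $\omega\in\frac{2\pi}S\mathbb Z\cap(-\pi,\pi]$. The successor measure multiplies such a wave by $1/\nu(\omega)$, and we write

$$\nu(\omega)=e^{-i\omega}-\gamma,\qquad h(\omega)=1/|\nu(\omega)|.$$

We call $h(\omega)$ the *horizon* of the wave. It decreases from $H$ to $1/(1+\gamma)$ as $|\omega|$ goes from $0$ to $\pi$. Representing the wave lowers $\mathcal L_{\rm SM}$ by $h(\omega)^2/2$, so the lowest frequencies are the best ones.

## 3 Latent-Predictive TD Dynamics with $K$ Encoders

### 3.1 A cycle of encoders

Let $\phi_1,\dots,\phi_K$ be encoders with indices modulo $K$, and train $\phi_k$ on $\mathcal L(\phi_k,T_k,\phi_{k+1})$. The case $K=2$ is TD-JEPA, and $K=1$ is its shared-encoder variant. As in earlier analyses, the predictors are kept at their TD fixed points. These and the corresponding residuals are

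$$T_{k,z}=(\phi_k^*L_z\phi_k)^{-1}\phi_k^*P_z\phi_{k+1},\qquad R_{k,z}=P_z\phi_{k+1}-L_z\phi_kT_{k,z}.$$

We study two flows for the encoders:

$$\dot\phi_k=\mathbb E_z[R_{k,z}T_{k,z}^\top],\tag{G}$$

$$\dot\phi_k=\mathbb E_z[R_{k,z}T_{k,z}^\top]\;\big(\mathbb E_z[T_{k,z}T_{k,z}^\top]\big)^{-1}.\tag{F}$$

For $K=2$ and uniform $\rho$, the *gradient flow* (G) is the ODE of Bagatella et al. The *slow-target flow* (F) can be written as $\dot\phi_k=\hat\phi_k-\phi_k$, where $\hat\phi_k$ minimizes Eq. 1 with targets and predictors frozen. It idealizes target encoders that are slow moving averages of well-fitted online encoders.

Since $\phi_k^*R_{k,z}=0$, both flows preserve orthonormality. They also commute with orthogonal changes of basis in each encoder, so they define dynamics on the $K$ column spans.

### 3.2 Solutions and the critical frequency

A *solution* is a $d$-dimensional subspace $U$ that every $P_z$ maps bijectively onto itself. When all encoders span $U$, the residuals vanish and the predictors return exact successor features. We call $U$ *stable* if all eigenvalues of the Jacobian of the span dynamics have negative real part, and *unstable* if one has positive real part.

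Equal spans are the generic case. Suppose all residuals vanish and the predictors are invertible. Then $M_z$ maps the span of $\phi_{k+1}$ onto that of $\phi_k$, so $M_z^K$ maps each span onto itself. For all but finitely many $\gamma$, distinct eigenvalues of $M_z$ have distinct $K$-th powers. The invertible part of $M_z$ is then a polynomial in its own $K$-th power, and the spans coincide.

Throughout, $\zeta$ ranges over the $K$-th roots of unity. The results involve the critical frequency

$$\omega_K=\frac\pi K-\arcsin\Big(\gamma\sin\frac\pi K\Big),$$

so that $\omega_1=\pi$ and $\omega_2=\arccos\gamma$.

> **Lemma 1.** Let $K\ge2$. The quantity $\max_{\zeta\ne1}|\gamma+\zeta\nu(\omega)|$ is below $1$ if $|\omega|<\omega_K$ and above $1$ if $|\omega|>\omega_K$. Moreover,
> $$h(\omega_K)=\frac{\gamma\cos(\pi/K)+\sqrt{1-\gamma^2\sin^2(\pi/K)}}{1-\gamma^2}.$$
> In particular, $h(\omega_2)=1/\sqrt{1-\gamma^2}$ and $h(\omega_K)\ge H\cos(\pi/K)$.

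## 4 Theoretical Analysis

We first determine the stable solutions, then follow the dynamics from random initialization. All proofs are in App. B.

### 4.1 Which solutions are stable?

We begin with one policy, an arbitrary kernel and an arbitrary state distribution.

> **Theorem 1.** Let $U$ be a solution for a single kernel $P$. Let $\lambda$ range over the eigenvalues of $P|_U$ and $\lambda'$ over the remaining eigenvalues of $P$. Put $\mu=\lambda/(1-\gamma\lambda)$ and $\mu'=\lambda'/(1-\gamma\lambda')$. The Jacobian of (F) at $U$ has eigenvalues
> $$\lambda'\Big(\gamma+\frac\zeta\mu\Big)-1=(1-\gamma\lambda')\Big(\zeta\frac{\mu'}\mu-1\Big).\tag{2}$$
> If $P|_U$ is normal, those of (G) are the same numbers multiplied by $|\mu|^2$. In both cases:
> 1. for $K=1$, stability does not depend on $\gamma$;
> 2. for $K=2$ and a real spectrum, $U$ is stable if and only if $|\mu|>|\mu'|$ for all pairs;
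> 3. for $K\ge3$, every stable $U$ satisfies $|\mu|\ge\cos(\pi/K)\,|\mu'|$ for all pairs.

For one symmetric kernel, Statement 2 confirms that TD-JEPA can only settle on the dominant modes of the successor measure. The factor $\cos(\pi/K)$ in Statement 3 vanishes at $K=2$, and the next result shows that oscillations exploit this gap.

> **Theorem 2.** Suppose that $\rho$ is stationary for every $P_z$ and that some $P_z$ is irreducible. Let $U$ be a solution on which every $P_z$ has only eigenvalues $e^{i\omega}$ with $|\omega|<\omega_K$. Then $U$ is stable for (G) and (F). This remains true if each encoder has its own positive learning rate.

The kernels need not commute, and they may be stochastic and non-normal outside $U$. Such a solution is stable however much better the omitted features are. On the ring, the band cannot be widened.

> **Theorem 3.** On the ring, sample the policy $P$ with probability $\beta\in(0,1]$ and the reverse policy $P^\top$ otherwise. Fix $d$, $K$ and $\varepsilon>0$. For all large $S$ and for both flows:
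> 1. if $K=2$, or if $K\ge3$ and $\beta=1$, every solution containing a frequency $|\omega|\ge\omega_K+\varepsilon$ is unstable;
> 2. for MC-JEPA with two encoders, every solution containing a frequency $|\omega|\ge\varepsilon$ is unstable;
> 3. if $\beta=1/2$, every solution whose frequencies satisfy $|\omega|<\arccos\gamma$ is stable, whatever the value of $K$.

Statement 2 attributes the band to bootstrapping, since MC-JEPA has the same solutions and the same predictors at them. Statement 3 shows that extra encoders no longer remove the square root when the policies move equally often in both directions.

### 4.2 Which features are learned from a random initialization?

Stability alone does not say where in the band a typical run ends. Define the *spectrum* of an encoder $\phi$ on the ring as the probability measure $\eta$ on $[0,\pi]$ such that

$$\int\cos(n\omega)\,\eta(d\omega)=\tfrac1d\operatorname{tr}(\phi^\top P^n\phi)\quad\text{for all }n.$$

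It records the share of the encoder's squared norm at each absolute frequency. Our main result gives its limit, in the weak topology.

> **Theorem 4.** Fix $d$, $K$ and $\gamma$. On the ring with the single policy $P$, run (F) from independent, uniformly random orthonormal encoders. For each $t>0$, as $S\to\infty$, the flow exists up to time $t$ with probability tending to one, and the spectrum of each encoder converges in distribution to a random measure $\eta_t$.
>
> The measures $\eta_t$ are defined jointly with a Haar-distributed orthogonal $d\times d$ matrix. Let $e^{i\vartheta_1},\dots,e^{i\vartheta_d}$ be its eigenvalues, with $\vartheta_j\in(-\pi,\pi]$. Almost surely, as $t\to\infty$:
> 1. if $K=1$, then $\eta_t\to\frac1d\sum_j\delta_{|\vartheta_j|}$, and $\eta_t$ does not depend on $\gamma$;
> 2. if $K\ge2$, then $\eta_t([0,\omega_K+\varepsilon])\to1$ for every $\varepsilon>0$;
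> 3. if $K=2$ and $\gamma\ge1/2$, then $\eta_t\to\frac1d\sum_j\delta_{f_j}$, where
> $$\min\{c|\vartheta_j|,\ \arccos\gamma\}\le f_j\le\arccos\gamma$$
> for an absolute constant $c>0$. The expected fraction of indices with $f_j\ne\arccos\gamma$ is at most $1/d+\sqrt{1-\gamma}/c$.

For large $d$ and $H$, almost every feature of TD-JEPA therefore ends at the edge of the band, with horizon $1/\sqrt{1-\gamma^2}\approx\sqrt{H/2}$. Such a feature lowers $\mathcal L_{\rm SM}$ by a fraction $(1-\gamma)/(1+\gamma)$ of what the best feature achieves. Since $\frac1{2\pi}\int_{-\pi}^{\pi}h(\omega)^2d\omega=1/(1-\gamma^2)$, this equals the average gain from a wave of uniformly random frequency. The few features strictly inside the band can have longer horizons.

Th. 4 concerns the slow-target flow in the limit of many states. The band edge also attracts the gradient flow on a finite ring.

> **Proposition 1.** Consider (G) on a sufficiently large ring with the single policy $P$, $K=2$ and $d=1$. Suppose that $\tau(\omega)=\sin\omega/(1-\gamma\cos\omega)$ has a unique maximizer $\omega$ among the frequencies of the ring. Then $|\omega-\arccos\gamma|\le2\pi/S$, and there is a locally exponentially attracting invariant circle on which $\phi$ and $\psi$ are orthogonal waves of frequency $\omega$. It is a periodic orbit unless $\cos\omega=\gamma$.

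### 4.3 Can the full horizon be recovered?

The target in Eq. 1 evaluates both of its terms at the next state. Consider the *current-state target*

$$\psi(s)+\gamma\,T(\phi(s'),a',z)\qquad\text{in place of}\qquad\psi(s')+\gamma\,T(\phi(s'),a',z).$$

It uses the same transitions. Its exact fixed point is $\psi(s)$ plus $\gamma$ times the original successor features, so it defines the same greedy policies. In our model, it replaces $P_z\phi_{k+1}$ by $\phi_{k+1}$ in $T_{k,z}$ and $R_{k,z}$.

> **Proposition 2.** Use the current-state target with $K\le2$.
> 1. In the setting of Th. 1, $U$ is stable if and only if $\operatorname{Re}\lambda>\operatorname{Re}\lambda'$ for all pairs. On the ring with any $\beta$ and odd $d<S$, the only stable solution of either flow is the span of the $d$ lowest frequencies.
> 2. In the setting of Th. 4, the flow almost surely exists for all time. As $S\to\infty$, the spectrum at time $t$ converges in probability to the density proportional to $e^{2\gamma t\cos\omega}$. This density concentrates at $\omega=0$ as $t\to\infty$.

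The two targets thus lead to the same greedy policies for fixed features, yet they learn different features. On the ring, the current-state target selects the minimizer of $\mathcal L_{\rm SM}$.

## 5 Conclusion

We showed that the discount of a latent-predictive TD loss need not set the horizon of its representation. On a deterministic ring, one, two and three encoders give typical horizons of order $1$, $\sqrt H$ and $H$. Evaluating the target feature at the current state also gives $H$.

The analysis assumes tabular encoders of equal width, linear predictors and fixed policies. Th. 4 further assumes one policy and the slow-target flow, and it takes $S\to\infty$ before $t\to\infty$. We have not computed the constant $c$, and our results for the gradient flow are local. Whether the current-state target helps deep agents remains to be tested.

# Appendix

## A Extended Related Work

**Theory of latent-predictive representations.** The ODE model with optimal predictors and its conservation of covariance are due to Tang et al. (2023). Khetarpal et al. (2024) extend them to action-conditioned predictors, and Bagatella et al. (2025) to TD targets with several policies. For non-symmetric kernels, Tang et al. and Bagatella et al. modify the algorithm to predict backward in time. We analyze the forward-only algorithm.

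**Stability of invariant subspaces.** We take the strategy of linearizing at invariant subspaces from Le Lan et al. (2023) and Voelcker et al. (2024), whose instability theorems assume real diagonalizable kernels. For positive spectra, the case $K=1$ of Eq. 2 gives the ordering found by Voelcker et al. Le Lan et al. study TD with a fixed reward for each state. They obtain the ordering by real parts that reappears in Prop. 2, and they observe a rotating representation on a three-state cycle. The filter $e^{-tL}$ in the proof of Prop. 2 appears in Lyle et al. (2021). The factor $\cos(\pi/K)$ has the same geometric origin as the secant criterion for cyclic feedback systems (Arcak and Sontag, 2006).

**Perfectly predictable features.** Ruiz-Morales et al. (2025) show that Koopman invariants minimize an idealized JEPA loss. Ren et al. (2026) note that predictable rotations can have zero prediction error. Our results describe how TD learning chooses among such zero-loss features.

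## B Proofs

### B.1 Proof of Lemma 1

Write $\nu=\nu(\omega)$. Since $|\gamma+\nu|=1$,

$$|\gamma+\zeta\nu|^2=1+2\gamma\big(\operatorname{Re}(\zeta\nu)-\operatorname{Re}\nu\big).$$

The maximum over $\zeta\neq1$ is thus below $1$ if $|\arg\nu|<\pi/K$ and above $1$ if $|\arg\nu|>\pi/K$. As $\gamma$ lies inside the unit circle, $|\arg\nu|$ increases strictly with $|\omega|$. The threshold solves $e^{i\omega}=\gamma+re^{i\pi/K}$ with $r>0$. Multiplying by $e^{-i\pi/K}$ gives

$$\sin(\pi/K-\omega)=\gamma\sin(\pi/K),\qquad \cos(\pi/K-\omega)=r+\gamma\cos(\pi/K)>0.$$

Hence $\omega=\omega_K$, and $h(\omega_K)=1/r$ has the stated form. The last bound holds because the square root is at least $\cos(\pi/K)$. ∎

### B.2 Proof of Theorem 1

We linearize for an arbitrary family of policies. Let $\phi$ be an orthonormal basis of $U$, and define

$$\Pi=\phi\phi^*,\quad B_z=\phi^*P_z\phi,\quad T_z=(I-\gamma B_z)^{-1}B_z,\quad Q_z=(I-\Pi)P_z|_{U^\perp}.$$

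Parameterize nearby spans by $\phi_k=(\phi+X_k)(I+X_k^*X_k)^{-1/2}$ with $\phi^*X_k=0$. To first order,

$$R_{k,z}=P_zX_{k+1}-L_zX_kT_z-L_z\phi\,(T_{k,z}-T_z).$$

The last term has columns in $U$. The identity $\phi_k^*R_{k,z}=0$ shows that the whole expression is orthogonal to $U$ to first order. It therefore equals $Q_zX_{k+1}-(I-\gamma Q_z)X_kT_z$.

After complexification, the Jacobian splits over the modes $X_k=\zeta^kX$. On each mode it reads $\dot X=\mathcal J_\zeta(X)W^{-1}$, where

$$\mathcal J_\zeta(X)=\mathbb E_z\Big[\big(Q_zX(\gamma I+\zeta T_z^{-1})-X\big)T_zT_z^\top\Big].\tag{3}$$

Here $W=I$ for (G), and $W=\mathbb E_z[T_zT_z^\top]$ for (F).

For one policy, (F) gives the map $X\mapsto QX(\gamma I+\zeta T^{-1})-X$. The eigenvalues of $Q$ are the $\lambda'$ and those of $T$ are the $\mu$, which proves Eq. 2. If $B$ is normal, diagonalizing $T$ unitarily gives the claim for (G).

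**Statement 1.** For $\zeta=1$, Eq. 2 equals $\lambda'/\lambda-1$.

**Statement 2.** Here $1-\gamma\lambda'>0$ and $\zeta=\pm1$, so stability means $\pm\mu'/\mu<1$.

**Statement 3.** Some $\zeta$ satisfies $\operatorname{Re}(\zeta\lambda'/\mu)\ge\cos(\pi/K)|\lambda'/\mu|$. Stability bounds the left side by $\operatorname{Re}(1-\gamma\lambda')\le|1-\gamma\lambda'|$. Rearranging gives the claim. ∎

### B.3 Proof of Theorem 2

Stationarity makes each $P_z$ a contraction of $L^2(\rho)$, so $B_z$ and $Q_z$ are contractions. Since $|\det B_z|=1$, the matrix $B_z$ is orthogonal.

Fix $z$, and let $v_1,\dots,v_d$ be an orthonormal eigenbasis of $B_z$ with eigenvalues $e^{i\chi_j}$. Put $x_j=Xv_j$ and $g_j=\gamma+\zeta\nu(\chi_j)$. By Eq. 3, this policy contributes to $\operatorname{Re}\langle X,\mathcal J_\zeta(X)\rangle$ a positive multiple of

$$\sum_jh(\chi_j)^2\Big(\operatorname{Re}\langle x_j,g_jQ_zx_j\rangle-\|x_j\|^2\Big).$$

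For $\zeta\ne1$, Lemma 1 gives $|g_j|<1$, so the sum is negative unless $X=0$.

For $\zeta=1$, we have $g_j=e^{-i\chi_j}$. The sum is then nonpositive, and it vanishes only if $Q_zx_j=e^{i\chi_j}x_j$ for all $j$. By the Perron–Frobenius theorem, the unimodular eigenvalues of an irreducible kernel are algebraically simple. For such a kernel, $e^{i\chi_j}$ is not an eigenvalue of $Q_z$, so the sum vanishes only if $X=0$.

The modes are mutually orthogonal, so the Jacobian of (G) has a negative definite symmetric part. With learning rates $\alpha_k>0$, the quadratic form $\sum_k\alpha_k^{-1}\operatorname{tr}(X_kWX_k^*)$ is then a strict Lyapunov function for the linearization of either flow. ∎

### B.4 Proof of Theorem 3

The matrix $P$ has simple spectrum, so solutions are spanned by waves and Eq. 3 is diagonal in the Fourier basis. Let $\omega$ be a retained frequency and $\omega'$ an omitted one. Up to a positive factor, the corresponding eigenvalue is

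$$\beta e^{i\omega'}\big(\gamma+\zeta\nu(\omega)\big)+(1-\beta)e^{-i\omega'}\big(\gamma+\zeta\overline{\nu(\omega)}\big)-1.\tag{4}$$

Every angle lies within $\pi(d+1)/S$ of an omitted frequency.

**Statement 1.** If $\zeta$ is real or $\beta=1$, the real part of Eq. 4 is $\operatorname{Re}[e^{i\omega'}(\gamma+\zeta\nu(\omega))]-1$. By Lemma 1 and compactness, there is $g>1$ such that $\max_\zeta|\gamma+\zeta\nu(\omega)|\ge g$ whenever $|\omega|\ge\omega_K+\varepsilon$. Some omitted $\omega'$ then gives a real part of at least $g\cos(\pi(d+1)/S)-1$, which is positive for large $S$.

**Statement 2.** With $(P_z,\gamma)$ replaced by $(M_z,0)$, the real parts become $\pm\operatorname{Re}[\nu(\omega)/\nu(\omega')]-1$. As $\omega'$ ranges over all angles, $1/\nu(\omega')$ traces the circle with center $\gamma/(1-\gamma^2)$ and radius $1/(1-\gamma^2)$. The maximum over the sign and over all angles is therefore

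$$\frac{\gamma|\cos\omega-\gamma|+|1-\gamma e^{i\omega}|}{1-\gamma^2}-1.$$

The numerator is at least $\gamma(\cos\omega-\gamma)+1-\gamma\cos\omega=1-\gamma^2$, with equality only at $\omega=0$. Compactness and the density of the omitted frequencies give instability as before.

**Statement 3.** For $\beta=1/2$, the real part of Eq. 4 is

$$\gamma\cos\omega'+\operatorname{Re}\zeta\cdot\operatorname{Re}[e^{i\omega'}\nu(\omega)]-1.$$

This is affine in $\operatorname{Re}\zeta$, and it is negative at $\zeta=\pm1$ by Th. 2 with $K=2$. It is thus negative for every $\zeta$. ∎

### B.5 Proof of Theorem 4

We write a closed ODE for the correlations of the encoders. Random initialization places it next to a singular point, and we show that the exit from this point is determined by one orthogonal matrix. A symmetry then diagonalizes the limiting dynamics.

**Step 1: a closed system.** Let $\Phi=[\phi_1,\dots,\phi_K]$ and $m_n=\Phi^\top P^n\Phi$ for $n\in\mathbb Z$. For a matrix $Y$ made of $K\times K$ blocks, let $[Y]_0$ keep only the blocks $(k,k)$ and let $[Y]_1$ keep only the blocks $(k,k+1)$. Put

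$$C=[m_1]_1,\qquad A=I-\gamma[m_1]_0,\qquad N=C^{-1}A.$$

The only nonzero blocks of $N$ are $N_{k+1,k}=T_k^{-1}$. Thus (F) reads $\dot\Phi=P\Phi(\gamma I+N)-\Phi$, and it exists as long as $C$ stays invertible. Since $P^\top=P^{-1}$,

$$\dot m_n=(\gamma I+N)^\top m_{n-1}+m_{n+1}(\gamma I+N)-2m_n.\tag{5}$$

This equation does not involve $S$. We regard it as an ODE in the Banach space with norm $\|m\|=\sum_n2^{-|n|}\|m_n\|_F$. It is locally Lipschitz wherever $C$ is invertible. Our trajectories lie in the compact set

$$\mathcal K=\{m:\ [m_0]_0=I,\ \|m_n\|_{\rm op}\le K\text{ for all }n\}.$$

Let $m^\circ_0=I$ and $m_n^\circ=0$ for $n\ne0$. Write $x=m-m^\circ$, and let $\sigma$ be the smallest singular value of $C$. Taking $n=1$ in Eq. 5 gives

$$\dot C=C^{-\top}+E_0(x)+E_1(x,C^{-1}).\tag{6}$$

Here $E_0$ is affine in $(x_0,x_1,x_2)$. The term $E_1$ is linear in $C^{-1}$ and polynomial in $(x_0,x_1,x_2)$, and it vanishes at $x=0$. With $E=E_0+E_1$, we have on $\mathcal K$

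$$\|\dot x\|=O(1/\sigma),\qquad \sigma=O(\|x\|),\qquad\|E\|=O(\|x\|/\sigma).\tag{7}$$

**Step 2: the initial condition.** Write $\phi_k(0)=G_k(G_k^\top G_k)^{-1/2}$, where $G=[G_1,\dots,G_K]$ has independent standard Gaussian entries. Let $\delta=S^{-1/2}$. For $|n|<S$, the entries of $S^{-1}G^\top P^nG-m_n^\circ$ have mean zero and variance at most $2/S$. The terms with $|n|\ge S$ contribute $O(2^{-S})$ to $\|x(0)\|$. Hence $\|x(0)\|/\delta$ is tight.

By the central limit theorem for one-dependent sequences, $\delta\,G^\top PG$ converges in law to a matrix of independent standard Gaussians. The $K$ blocks of $C(0)/\delta$ therefore converge to independent Gaussian matrices. These are almost surely invertible, and their orthogonal polar factors $V_1,\dots,V_K$ are independent and Haar distributed. Let $\Omega$ be the orthogonal matrix whose nonzero blocks are $\Omega_{k,k+1}=V_k$. The product $V=V_1\cdots V_K$ is Haar distributed and almost surely has simple spectrum.

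By Skorokhod's representation along subsequences, it suffices to treat deterministic initial conditions such that $\|x(0)\|=O(\delta)$, the ratio $\sigma(0)/\delta$ is bounded below, and the polar factor of $C(0)$ tends to $\Omega$. Constants in Steps 3 and 4 may depend on this sequence, but not on $S$.

**Step 3: leaving the singular point.** Moving $C$ in the direction $C^{-\top}$ increases each singular value $\sigma_i$ at rate $1/\sigma_i$ and leaves the polar factor unchanged. By Eq. 6, Eq. 7 and Weyl's inequality, $\dot\sigma\ge(1-O(\|x\|))/\sigma$ almost everywhere. While $\|x\|$ is below a small constant, this gives $\sigma^2\ge\sigma(0)^2+t$. Eq. 7 then gives $\|x\|=O(\delta+\sqrt t)$.

For large $S$, both bounds therefore persist on an interval $[0,t_1]$ independent of $S$, and $E=O(1)$ there. It follows that

$$\tfrac d{dt}(C^\top C)=2I+O(\delta+\sqrt t).$$

The differential of the polar factor has norm $O(1/\sigma)$, and only $E$ moves this factor. It thus moves by $O(\sqrt t)$ up to time $t$.

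The paths $m$ take values in $\mathcal K$ and are uniformly Hölder continuous. By the Arzelà–Ascoli theorem they have subsequential limits. Each limit solves Eq. 5 on $(0,t_1]$ and satisfies

$$\|x(t)\|=O(\sqrt t),\qquad C(t)=\sqrt{2t}\,\Omega+O(t).\tag{8}$$

**Step 4: uniqueness.** We use an argument of Nagumo type. Take two solutions in $\mathcal K$ that satisfy Eq. 8, and let $\Delta$ denote differences between them. Both have $\|C^{-1}\|_{\rm op}=(1+O(\sqrt t))/\sqrt{2t}$, so

$$\|\Delta(C^{-1})\|_F\le\frac{1+O(\sqrt t)}{2t}\|\Delta C\|_F.$$

Since $\|\Delta C\|_F\le2\|\Delta x\|$, Eq. 5 and Eq. 6 yield

$$\|\Delta\dot x\|=O\Big(\frac{\|\Delta C\|_F}t+\frac{\|\Delta x\|}{\sqrt t}\Big),\qquad\|\Delta\dot C\|_F\le\frac{\|\Delta C\|_F}{2t}+O\Big(\frac{\|\Delta x\|}{\sqrt t}\Big).$$

Let $\Lambda=\sup_{0<t\le t_2}\|\Delta C\|_F/t$, which is finite by Eq. 8. The first bound and Grönwall's inequality give $\|\Delta x\|=O(\Lambda t)$ on $(0,t_2]$. Integrating the second gives $\Lambda\le\Lambda/2+O(\sqrt{t_2})\Lambda$. Hence $\Lambda=0$ for small $t_2$, and the solutions agree on $(0,t_2]$. Ordinary uniqueness applies afterwards.

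The limit thus depends only on $\Omega$. From now on, $m$ denotes its maximal continuation. By continuous dependence, the finite-$S$ trajectories converge to it on compact subintervals of its interval of existence. In particular, it stays in $\mathcal K$.

**Step 5: diagonalization.** The conjugation $m_n\mapsto\Omega^\top m_n\Omega$ commutes with $[\cdot]_0$ and $[\cdot]_1$. It therefore preserves $\mathcal K$, Eq. 5 and Eq. 8. By uniqueness, every $m_n$ commutes with $\Omega$, and so do $C$, $A$ and $N$. The diagonal blocks of $m_n$ are then conjugate, so all encoders have the same limiting spectrum.

The eigenvalues of $\Omega$ are the $K$-th roots of those of $V$, and they are distinct. Fix an eigenvalue $e^{i\vartheta}$ of $V$, and let $v=(v_k)_k$ be a unit eigenvector of $\Omega$ for $e^{i\vartheta/K}$. The vectors $v^\zeta=(\zeta^{-k}v_k)_k$ are unit eigenvectors for the $K$ roots of $e^{i\vartheta}$. As $\vartheta$ and $\zeta$ vary, they form an orthonormal basis.

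Since $N$ commutes with $\Omega$, we can write $Nv=\dot\theta v$ with $\theta(0)=0$. The block structure of $N$ and Eq. 8 give

$$Nv^\zeta=\zeta\dot\theta\,v^\zeta,\qquad\theta(t)=\sqrt{2t}\,e^{-i\vartheta/K}+O(t).\tag{9}$$

Put $a_\zeta=\gamma t+\zeta\theta$ and $y_n^\zeta=(v^\zeta)^*m_nv^\zeta$. Eq. 5 becomes

$$\dot y^\zeta_n=\overline{\dot a_\zeta}\,y^\zeta_{n-1}+\dot a_\zeta\,y^\zeta_{n+1}-2y^\zeta_n.$$

This linear equation has locally integrable coefficients, and its unique solution starting from $m^\circ$ is

$$y_n^\zeta=\frac{e^{-2t}}{2\pi}\int_{-\pi}^\pi e^{in\omega}\exp\big(2\operatorname{Re}(a_\zeta e^{i\omega})\big)\,d\omega.$$

Let $I_n$ denote the modified Bessel functions, and put $b(r)=I_1(2r)/r$, $b_\zeta=b(|a_\zeta|)$ and $Z=Ke^{2t}$. Then $y_0^\zeta=e^{-2t}I_0(2|a_\zeta|)$ and $y_1^\zeta=e^{-2t}\bar a_\zeta b_\zeta$.

For any $Y$ and $l\in\{0,1\}$, we have $v^*[Y]_lv=\frac1K\sum_\zeta\zeta^l(v^\zeta)^*Yv^\zeta$. Applying this to the identities $[m_0]_0=I$ and $CN=A$ gives the scalar system

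$$\sum_\zeta I_0(2|a_\zeta|)=Z,\qquad\sum_\zeta\dot a_\zeta\,\bar a_\zeta\,b_\zeta=Z.\tag{10}$$

Taking traces of the $m_n$ shows that $\eta_t$ is the average, over the $d$ eigenangles $\vartheta$, of the law of $|\omega|$ under the probability density

$$\frac1{2\pi Z}\sum_\zeta\exp\big(2\operatorname{Re}(a_\zeta e^{i\omega})\big).\tag{11}$$

**Step 6: global existence.** Let $D=\sum_\zeta\zeta\bar a_\zeta b_\zeta=Z\,v^*Cv$. As $\vartheta$ varies, the numbers $|D|/Z$ are the singular values of $C$. Moreover, $D$ is the Wirtinger derivative of the convex function $\theta\mapsto\sum_\zeta I_0(2|\gamma t+\zeta\theta|)$. Comparing the values of this function at $\theta$ and at $0$ gives

$$2|\theta||D|\ge Z-KI_0(2\gamma t)\ge K\big(e^{2t}-I_0(2t)\big)>0.\tag{12}$$

By Eq. 10, $\theta$ is bounded on bounded time intervals. Hence $C$ cannot become singular at a finite positive time, and the limit exists for all $t$. This proves the claims about $S\to\infty$.

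We now let $t\to\infty$. We use the standard estimates

$$I_0(2r)\asymp \frac{e^{2r}}{\sqrt{1+r}},\qquad r^2b(r)=(r+O(1))\,I_0(2r)\qquad(r\ge0),$$

and the facts that $b$ is increasing and $b(r)\sim e^{2r}/\sqrt{4\pi r^3}$. By Eq. 10, for $t\ge1$,

$$r:=\max_\zeta|a_\zeta|=t+\tfrac14\log t+O(1).\tag{13}$$

The term $\zeta$ in Eq. 11 has mass $I_0(2|a_\zeta|)/Z$. This mass tends to zero if $\limsup|a_\zeta|/t<1$. If instead $a_\zeta/t\to e^{-i\omega}$, the term concentrates at $\omega$.

**Statement 1.** For $K=1$, Eq. 10 says that $\dot a\bar a$ is real and $I_0(2|a|)=e^{2t}$. Thus $\arg a$ is constant, and it equals $-\vartheta$ by Eq. 9. Neither $\arg a$ nor $|a|$ depends on $\gamma$, and the density concentrates at $\vartheta$.

**Statement 2.** The ratio $\theta/t$ is bounded for $t\ge1$. Take any sequence of times tending to infinity along which $\theta/t\to\xi$. By Eq. 13, $|\gamma+\zeta\xi|\le1$ for all $\zeta$. A term can retain mass only if $\gamma+\zeta\xi=e^{-i\omega}$ for some $\omega$, and it then concentrates at $\omega$. In that case $\zeta\xi=\nu(\omega)$, so $|\gamma+\zeta'\nu(\omega)|\le1$ for every root $\zeta'$. Lemma 1 gives $|\omega|\le\omega_K$.

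**Statement 3.** All constants below are absolute for $\gamma\in[1/2,1)$. Write $a_\pm=\gamma t\pm\theta$ and $\theta=u+iw$, and define

$$p=b_++b_-,\qquad q=b_+-b_-,\qquad J=|a_+|^2b_++|a_-|^2b_-.$$

Then $D=\gamma tq+\bar\theta p$. Substituting $\dot a_\pm=a_\pm/t\pm t\frac d{dt}(\theta/t)$ into Eq. 10 gives $\frac d{dt}(\theta/t)=-(J-tZ)/(t^2D)$. Its real and imaginary parts give

$$\dot u=\frac ut-\frac{(J-tZ)(\gamma tq+up)}{t|D|^2},\qquad\frac d{dt}\Big(\frac wt\Big)=-\kappa\,\frac wt,\qquad\kappa=\frac{(J-tZ)\,p}{t|D|^2}.\tag{14}$$

These equations are invariant under $u\mapsto-u$, which changes the sign of $q$.

*Bounded times.* As $t\to0$, Eq. 10 and $I_0(2r)=1+r^2+O(r^4)$ give $|\theta|^2=2t+O(t^2)$. Hence

$$p=2+O(t),\quad q=O(t),\quad J=4t+O(t^2),\quad|D|^2=8t+O(t^2),$$

and $\kappa=1/(2t)+O(1)$. On compact subintervals of $(0,\infty)$, Eq. 10 and Eq. 12 bound $|\kappa|$ uniformly in $\gamma$ and $\vartheta$. By Eq. 9, $|w|/\sqrt t\to\sqrt2\sin(|\vartheta|/2)$ as $t\to0$. Integrating Eq. 14, for each $t_0>0$ there is $c(t_0)>0$ such that

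$$|w(t_0)|\ge c(t_0)\,|\vartheta|.\tag{15}$$

*Large times.* For $r'\le r$, the Bessel estimates give $(r-r')I_0(2r')=O(I_0(2r))$. Hence $J/Z=r+O(1)$, and Eq. 13 yields

$$J-tZ=\big(\tfrac14\log t+O(1)\big)Z,\qquad p\asymp Z/t.$$

Suppose that $u\ge1$ and $t$ is large. Then

$$|a_+|-|a_-|=\frac{4\gamma tu}{|a_+|+|a_-|}\ge\frac tr\ge\frac12.$$

This implies $b_-\le b_+/2$, and so $q\ge p/3$. Since $|\theta|\le r$, both $\gamma tq+up$ and $|D|$ are of order $Z$. By Eq. 14, there are absolute constants $t_0,c_1,c_2>0$ such that

$$\dot u\le\frac{u-c_1\log t}t,\qquad0\le\kappa\le\frac{c_2\log t}{t^2}\qquad\text{whenever }t\ge t_0\text{ and }u\ge1.\tag{16}$$

Enlarge $t_0$ so that $c_1\log t_0>1$. By Eq. 16 and the symmetry in $u$, the strip $|u|\le1$ is forward invariant from time $t_0$ on. There are two cases.

*The trajectory is in the strip at some time $t\ge t_0$.* Then $u/t\to0$, and Eq. 13 forces $|w|/t\to\sqrt{1-\gamma^2}$. Both $a_+/t$ and $a_-/t$ approach the set $\{e^{\pm i\arccos\gamma}\}$. The law of $|\omega|$ therefore concentrates at $f=\arccos\gamma$.

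*The trajectory stays outside the strip.* By symmetry, assume $u>1$ for all $t\ge t_0$. The bound on $\kappa$ in Eq. 16 is integrable. By Eq. 14 and Eq. 15, $|w|/t$ thus converges to a limit that is at least $c|\vartheta|$, with $c>0$ absolute. Also $|a_+|/t\to1$ and $\operatorname{Re}a_+/t>\gamma$. Hence $a_+/t\to e^{\pm if}$, where $f\in[0,\arccos\gamma]$ and $f\ge\sin f\ge c|\vartheta|$. Finally,

$$|a_-|^2/t^2\to1+4\gamma(\gamma-\cos f).$$

If $f<\arccos\gamma$, this limit is below one and the second term of Eq. 11 loses all its mass. If $f=\arccos\gamma$, both terms concentrate at the absolute frequency $f$.

This proves the bounds on $f_j$. In particular, $f_j\ne\arccos\gamma$ requires $|\vartheta_j|<(\arccos\gamma)/c$.

To count these indices, we use the eigenvalue law of the orthogonal group (Meckes, 2019, Ch. 3). On each connected component, the eigenvalues forced to equal $\pm1$ are simple. The eigenangles in $(0,\pi)$ form a determinantal process whose kernel projects onto at most $d/2$ orthonormal sines or cosines. Its intensity is therefore at most $d/\pi$. For any $\chi>0$, the expected number of $j$ with $|\vartheta_j|<\chi$ is then at most $1+2d\chi/\pi$. The inequality $\arccos\gamma\le\frac\pi2\sqrt{1-\gamma}$ completes the proof. ∎

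### B.6 Proof of Proposition 1

The derivative of $\tau$ has the sign of $\cos\omega-\gamma$, which locates the maximizer. Pairs of unit vectors in the real plane of frequency $\omega$ form an invariant torus. Identify this plane with $\mathbb C$ so that $P$ acts as $e^{i\omega}$. Write $\phi=e^{i\alpha}$, $\psi=e^{i(\alpha+\chi)}$ and $\ell=1-\gamma\cos\omega$. The predictors are $T_1=\cos(\omega+\chi)/\ell$ and $T_2=\cos(\omega-\chi)/\ell$, and (G) becomes

$$\dot\alpha=T_1\sin(\omega+\chi)+\gamma T_1^2\sin\omega,\qquad\dot\alpha+\dot\chi=T_2\sin(\omega-\chi)+\gamma T_2^2\sin\omega.$$

Subtracting gives

$$\dot\chi=\ell^{-2}(\gamma\cos\omega-\cos2\omega)\sin2\chi.$$

The factor in parentheses tends to $1-\gamma^2>0$ as $S\to\infty$. The circle $\chi=-\pi/2$ is thus exponentially attracting within the torus. On it, $T_1=-T_2=\tau:=\tau(\omega)$ and $\dot\alpha=\tau(\gamma-\cos\omega)/\ell$.

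Components at a frequency $\omega'\ne\pm\omega$ affect the predictors only at second order. With $\lambda'=e^{i\omega'}$, their linearization along the circle is the constant matrix

$$\begin{pmatrix}-\tau^2(1-\gamma\lambda')&\tau\lambda'\\-\tau\lambda'&-\tau^2(1-\gamma\lambda')\end{pmatrix}.$$

Its eigenvalues have real parts $\tau(1-\gamma\cos\omega')(\pm\tau(\omega')-\tau)$. These are negative because $\omega$ is the unique maximizer. ∎

### B.7 Proof of Proposition 2

**Statement 1.** Repeat App. B.2 with $T_z=(I-\gamma B_z)^{-1}$. The first-order residual is now $X_{k+1}-(I-\gamma Q_z)X_kT_z$. Up to positive factors, the eigenvalues are $\zeta(1-\gamma\lambda)-(1-\gamma\lambda')$. For $\zeta=-1$, the real part is at most $-2(1-\gamma)$. For $\zeta=1$, it is $\gamma\operatorname{Re}(\lambda'-\lambda)$. On the ring, the reverse policy contributes the complex conjugates with the same positive factors, so the real parts do not depend on $\beta$.

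**Statement 2.** Let $A_k=\phi_k^\top L\phi_k$, whose symmetric part is at least $(1-\gamma)I$. For $K=1$, the predictor is $A_1^{-1}$ and the flow has no singularity. For $K=2$, the matrix $C=\phi_1^\top\phi_2$ is almost surely invertible at time zero, and

$$\dot C=A_1^\top C^{-\top}+C^{-\top}A_2+O(1).$$

Its smallest singular value satisfies $\dot\sigma\ge2(1-\gamma)/\sigma-O(1)$ almost everywhere, so it never reaches zero.

In both cases, the flow has the form $\dot\Phi=\Phi N-L\Phi$ for a time-dependent matrix $N$. Hence $\phi_k(t)=e^{\gamma tP}\Phi(0)Y_k$ for some $Kd\times d$ matrix $Y_k$. By Step 2 of App. B.5, in probability,

$$\Phi(0)^\top e^{\gamma tP^\top}P^ne^{\gamma tP}\Phi(0)=\sum_{l\in\mathbb Z}I_l(2\gamma t)\,m_{n+l}(0)\longrightarrow I_n(2\gamma t)\,I.$$

The case $n=0$ and the orthonormality of $\phi_k(t)$ give $Y_k^\top Y_k\to I/I_0(2\gamma t)$. Therefore $\frac1d\operatorname{tr}(\phi_k^\top P^n\phi_k)\to I_n(2\gamma t)/I_0(2\gamma t)$. These are the cosine moments of the density proportional to $e^{2\gamma t\cos\omega}$. ∎
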